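# Exponential Formula Size in Boolean Reasoning–Based Shifting Pattern Extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Boolean reasoning finds biclusters by writing a negation-free formula, with one variable per row and column, whose prime implicants correspond to the inclusion-maximal patterns. Michalak and Aguilar-Ruiz gave such a formula, of polynomial size, for patterns whose rows are constant up to a tolerance. They proposed scaling patterns as the next step.

This work proves that no such formula of polynomial size exists for general shifting patterns with a tolerance, nor for scaling patterns. For explicit $n\times n$ matrices, every encoding formula, of any depth, has size $2^{\Omega(\sqrt n)}$. The bound is unconditional.

For shifting patterns it is also nearly optimal, since every real matrix has a formula of size $2^{O(\sqrt n\log^{3/2}n)}$. For $B$-bit data with $n^{\Omega(1)}\le B\le\sqrt n$, the worst-case size is $2^{\Theta(B)}$.

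## 1 Introduction

Biclustering looks for subsets of rows and columns on which a matrix behaves coherently, and it has been a standard tool for gene expression data since Cheng and Church [3]. Two models of coherence are central [1]. In a shifting pattern, each value is the sum of a row term and a column term. In a scaling pattern, it is their product. On measured data, either model holds only up to some noise.

Michalak and Ślęzak [9, 10] expressed biclustering as the search for the prime implicants of a Boolean formula. Michalak and Aguilar-Ruiz [8] extended this to *$\delta$-shifting patterns*, in which any two values of a row differ by at most $\delta$. For an $n\times m$ matrix, their formula has $O(nm^2)$ clauses of three variables.

These patterns allow noise but omit the column term. For instance, the perfect shifting pattern that illustrates the concept in [8] is $\delta$-shifting only for $\delta\ge39$. It is therefore natural to ask whether a different formula could restore the column term, or handle the scaling patterns that [8] leaves for future work.

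We show that both extensions require exponential size, and for shifting patterns we determine the exponent up to a polylogarithmic factor. The hard matrices encode a shortest path problem with three vertices per layer. The main step is an exponential monotone formula lower bound for that problem, which to our knowledge is also new.

Sec. 2 fixes the notation, and Sec. 3 reviews earlier work. Sec. 4 constructs the hard matrices and states the theorems. Conclusions follow, and all proofs are given in the Appendix.

## 2 Definitions

Let $\mathcal M=(v_{i,j})$ be a real matrix with a set $\mathcal R$ of $n$ rows and a set $\mathcal C$ of $m$ columns. Put $N=n+m$ and $\nu=\min\{n,m\}$. A bicluster $\mathcal{IJ}$ is a pair of subsets $\mathcal I\subseteq\mathcal R$ and $\mathcal J\subseteq\mathcal C$, possibly empty. Logarithms are binary.

**Definition 1 (Noisy shifting and scaling patterns).** For $\varepsilon\ge0$, a bicluster $\mathcal{IJ}$ is an *$\varepsilon$-noisy shifting pattern* if there are reals $\pi_j,\beta_i$ such that
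$$|v_{i,j}-\pi_j-\beta_i|\le\varepsilon\qquad\text{for all }i\in\mathcal I,\ j\in\mathcal J .$$
It is an *$\varepsilon$-noisy scaling pattern* if this holds with $\pi_j\beta_i$ in place of $\pi_j+\beta_i$.

The $\delta$-shifting patterns of [8] are obtained by requiring $\pi_j=0$ and taking $\varepsilon=\delta/2$.

**Definition 2 (Boolean function that encodes the patterns).** Take one Boolean variable for each row and each column. An assignment selects the rows and columns whose variables are $0$. The function $\mathrm f^+_\varepsilon(\mathcal M)$ equals $1$ iff the selected bicluster is an $\varepsilon$-noisy shifting pattern. The function $\mathrm f^\times_\varepsilon(\mathcal M)$ is defined likewise for scaling patterns.

Both functions are monotone, and their prime implicants are the complements of the inclusion-maximal patterns, as in [8]. A monotone function is determined by its prime implicants, so every negation-free encoding with this correspondence must compute the function just defined.

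**Definition 3 (Formula size).** A *formula* is an expression built from variables and constants with binary $\land$ and $\lor$, nested arbitrarily. Its size is its number of leaves. Let $S(n,m)$ be the maximum, over all $n\times m$ matrices and all $\varepsilon$, of the least size of a formula for $\mathrm f^+_\varepsilon(\mathcal M)$. Let $S_B(n,m)$ be the same maximum when $\varepsilon$ and all entries are integers of absolute value below $2^B$.

Lower bounds in this model cover every CNF and DNF, because negated literals can be eliminated from a CNF or DNF of a monotone function without increasing its size.

**Definition 4 (Pattern game).** Alice holds a bicluster that is not a pattern, and Bob holds one that is. Both know the matrix. They must agree on a row or column that belongs to Alice's bicluster but not to Bob's. The *cost* of the game is the least worst-case number of bits exchanged by a deterministic protocol.

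## 3 Boolean Reasoning and Formula Size

The encodings in [8, 9, 10] are short because every violation is witnessed by at most two cells. The coherent-value biclusters of [13, 14] are defined by a test on $2\times2$ submatrices, so four variables per clause suffice for them. Noisy shifting patterns have larger witnesses.

Form a digraph on $\mathcal R\cup\mathcal C$ with, for each cell, an arc $j\to i$ of weight $\varepsilon+v_{i,j}$ and an arc $i\to j$ of weight $\varepsilon-v_{i,j}$. With $\phi(i)=\beta_i$ and $\phi(j)=-\pi_j$, Definition 1 says that $\phi$ increases along each arc by at most its weight. This gives the classical **cycle criterion** (see [5] for the approximation problem): a bicluster is an $\varepsilon$-noisy shifting pattern iff it induces no cycle of negative weight.

| | $c_1$ | $c_2$ | $c_3$ |
|---|---|---|---|
| $r_1$ | 4 | −4 | 0 |
| $r_2$ | 0 | 4 | −4 |
| $r_3$ | −4 | 0 | 4 |

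*Table 1: A matrix whose only violation involves every row and column.*

For example, take $\varepsilon=3$ in Table 1. No cycle with at most four arcs is negative, but a cycle through the six nonzero cells has weight $18-24$. Hence $\mathrm f^+_3=r_1\lor r_2\lor r_3\lor c_1\lor c_2\lor c_3$.

Long clauses alone do not rule out short nested formulas. To study these, three published results are used.

- The least depth of a formula for a monotone function equals the cost of its monotone communication game (Karchmer and Wigderson [7]). For our functions, this is the game of Definition 4.
- A monotone formula of size $s$ has an equivalent monotone formula of depth $O(\log s)$ (Wegener [15]). Thus the logarithm of the least formula size equals the cost of the game up to constant factors.
- Majority, and hence every unweighted threshold function of $k$ variables, has a monotone formula of depth $O(\log k)$ (Valiant [12]).

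The closest earlier bounds are quasi-polynomial. Unweighted connectivity on $k$ vertices requires monotone formulas of size $k^{\Omega(\log k)}$ [7]. Large weights do not by themselves give an exponential bound, since Beimel and Weinreb [2] showed that every monotone weighted threshold function of $k$ variables has formulas of size $k^{O(\log k)}$.

Exponential bounds are known for other functions. In particular, de Rezende et al. [4] proved one for a pebbling function that is easy for monotone formulas over the reals. As in their work, the hardness here comes from the cost of testing equality deterministically.

Our proof is a direct density increment argument in the tradition of Raz and McKenzie [11]. Its treatment of digits follows the idea of the FORK lower bound of Grigni and Sipser [6]. Its projection of labels adapts an operation of Yang and Zhang [16].

## 4 Pattern Encoding with Boolean Formulas

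### 4.1 Shifting Patterns

Fix $L\ge2$, and put $K=2L^2$ and $W=L(2^L-1)$. Write each $p\in\{1,\dots,K\}$ as $p=(g-1)L+i$ with $1\le i\le L$. Call $g$ the *block* and $i$ the *level* of layer $p$.

**Definition 5 (Layered graph).** The digraph $G_L$ has vertices $(p,s)$ for $0\le p\le K$ and $s\in\{0,1,2\}$. Layer $p$, of level $i$, contains an arc $(p-1,s)\to(p,s')$ of weight $d\,2^{i-1}$ for all $s,s'$ and each *digit* $d\in\{0,1\}$. A *return arc* $(K,0)\to(0,0)$ has weight $-W-1$.

**Definition 6 (Hard matrix).** Put $\varepsilon=2W$. The matrix $\mathcal M_L$ has a row for each vertex of $G_L$ and a column for each arc. The column of an arc of weight $w$ contains $\varepsilon$ at its tail, $w-\varepsilon$ at its head, and $0$ elsewhere.

This matrix has $6L^2+3$ rows and $36L^2+1$ columns. Its entries are integers of absolute value below $2^{2L+2}$.

**Theorem 1 (Lower bound for shifting patterns).** *Every formula for $\mathrm f^+_{2W}(\mathcal M_L)$ has size $2^{\Omega(L)}$. Consequently,*
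$$\log S_B(n,m)=\Omega\big(\min\{B,\sqrt\nu\}\big)\qquad\text{and}\qquad\log S(n,m)=\Omega(\sqrt\nu).$$

The idea is as follows. In each block, Alice's path spells an $L$-bit number, and Bob's bicluster checks digit by digit that it is not smaller than his own. The borrows of this subtraction are arranged so that neither player knows them alone. Some check must fail. However, after each communicated bit an adversary can move the only failure to a new block, using a constant number of blocks and levels on average.

The same proof gives size $2^{\Omega(\sqrt K)}$ for the function "the given arcs of $G_L$ contain a path from $(0,0)$ to $(K,0)$ of weight at most $W$". So three vertices per layer already destroy the quasi-polynomial bound that [2] provides for weighted sums.

### 4.2 Scaling Patterns

Taking logarithms does not preserve an additive tolerance. Instead, the bound is transferred by adding a large constant to the matrix.

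**Theorem 2 (Lower bound for scaling patterns).** *Let $\eta=1/(4K+4)$, and obtain $\mathcal M'_L$ by adding $W^2/\eta$ to every entry of $\mathcal M_L$. The entries of $\mathcal M'_L$ are positive, and every formula for $\mathrm f^\times_{2W+\eta}(\mathcal M'_L)$ has size $2^{\Omega(L)}$.*

### 4.3 Matching Encodings

Both terms of the minimum in Theorem 1 are necessary.

**Theorem 3 (Encoding of integer matrices).**
$$\log S_B(n,m)=O\left((B+\log N)\Big(1+\frac{\log\nu}{\log(2+B/\log N)}\Big)\right).$$

**Theorem 4 (Encoding of real matrices).**
$$\log S(n,m)=O\big(\sqrt\nu\,\log^{3/2}N\big).$$

Together with Theorem 1, these give, for every fixed $\gamma>0$,
$$S(n,n)=2^{n^{1/2+o(1)}},\qquad S_B(n,n)=2^{\Theta(B)}\quad\text{for }n^\gamma\le B\le\sqrt n .$$

## 5 Conclusions

The polynomial-size encoding of $\delta$-shifting patterns depends on the absence of the column term. Once that term is allowed, the worst-case formula size becomes $2^{n^{1/2+o(1)}}$. Noisy scaling patterns obey the same lower bound, even on positive data.

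These are asymptotic worst-case statements. The hard entries have about $\sqrt n$ digits, and the constants have not been optimized. The results concern the negation-free formulas on which the methodology is built. They do not bound circuits with shared subexpressions, or algorithms that list patterns without writing a formula. For real matrices, a factor of $\log^{3/2}N$ remains between the two exponents.

## Appendix

### Proofs of Theorems for Lower Bounds

Let $\Lambda=\{0,1,2\}^{L-1}$. A *description* consists of a *label* in $\Lambda$ for each block $1,\dots,L$ and a vector in $\{0,1\}^L$ for each level. Alice's description is written $(\sigma_1,\dots,\sigma_L;a_1,\dots,a_L)$, and Bob's is $(\tau_1,\dots,\tau_L;b_1,\dots,b_L)$.

Alice's digit in block $g\le L$ at level $i$ is $a_i(g)$. For the remaining blocks, set $a_i(L+t)=1$ if $t>|a_i|$ and $0$ otherwise, where $|a_i|$ is the number of ones among the first $L$ digits. Bob's digits are defined in the same way. Each player then has exactly $L$ ones at each level, so each player's digits have total weight $W$.

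**Alice's bicluster** contains all rows, the return arc, and the arcs of one path from $(0,0)$ to $(K,0)$. In layer $p=(g-1)L+i$, the path uses digit $a_i(g)$. It enters $(p,\sigma_g(i))$ if $g\le L$ and $i<L$, and it enters $(p,0)$ otherwise.

**Bob's bicluster** is defined by marking $(0,0)$ and the vertices $((g-1)L+i,\tau_g(i))$ with $g\le L$ and $i<L$. Let $\chi$ be the indicator of the marked vertices. The bicluster contains all rows and the return arc. It contains an arc $u\to u'$ with digit $d$, in block $g$ at level $i$, iff
$$d-b_i(g)+2\chi(u')-\chi(u)\ge0.\tag{1}$$

**Lemma 1 (Valid inputs).** *For $\varepsilon=2W$, Bob's bicluster is an $\varepsilon$-noisy shifting pattern with all $|\pi_j|,|\beta_i|\le W$. Alice's bicluster is not an $\varepsilon$-noisy shifting pattern.*

*Proof.* Alice's $K+1$ arcs form a simple cycle of weight $-1$. For any $\pi,\beta$, add the residuals $v_{i,j}-\pi_j-\beta_i$ at the tails of these arcs and subtract those at the heads. The terms $\pi,\beta$ cancel, leaving $2\varepsilon(K+1)+1$. So one of these $2(K+1)$ residuals exceeds $\varepsilon$ in absolute value.

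For Bob, let $P_p$ be the total weight of his digits in the first $p$ layers. Put
$$\beta_{(p,s)}=P_p-2^{\,p\bmod L}\chi(p,s),$$
and put $\pi_e=-\beta_u$ for an arc $e$ with tail $u$. These numbers lie in $[-W,W]$.

Consider a selected arc $e:u\to u'$ of weight $w$, and call $w+\beta_u-\beta_{u'}$ its slack. The return arc has slack $0$. For any other arc, the slack is $2^{i-1}$ times the left side of (1), because $\chi(u')=0$ when $i=L$. So all slacks lie in $[0,2\varepsilon]$.

In column $e$, the residual is $\varepsilon$ at $u$, the slack minus $\varepsilon$ at $u'$, and $\beta_u-\beta_z$ at any other row $z$. All of these lie in $[-\varepsilon,\varepsilon]$. ∎

Call a block *faulty* if one of Alice's arcs in it violates (1). On these inputs, any protocol for the pattern game identifies a faulty block.

For $1\le\ell\le L$, say that a pair of labels $(\sigma,\tau)$ has *type $\ell$* if $\sigma(i)=\tau(i)$ holds exactly for the indices $i<\ell$. A uniformly random pair of a given type has uniform marginals.

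If $|a_i|=|b_i|$ for all $i$, then no block $g>L$ is faulty. A block $g\le L$ is not faulty in either of the following cases.

- **(i)** $g\ne1$, its labels have type 1, and $a_i(g)=b_i(g)$ for all $i$.
- **(ii)** For some $\ell$, its labels have type $\ell$, $a_\ell(g)=1$, $b_\ell(g)=0$, and $a_i(g)=b_i(g)$ for all $i>\ell$.

Indeed, in case (i) Alice meets no marked vertex in the block. In case (ii), inequality (1) holds below level $\ell$ because $\chi(u')=1$. It holds at level $\ell$ because the digits differ by $+1$. Above level $\ell$, its left side is $0$.

Let $\Gamma(\sigma)$ be the set of labels that differ from $\sigma$ in every position. A *star* is a pair of sets $(\{\sigma\},\Gamma(\sigma))$ or $(\Gamma(\sigma),\{\sigma\})$. Every pair of labels drawn from a star has type 1. A random star has a uniform centre $\sigma$ and takes each form with probability $1/2$. The *density* of $A\subseteq\Lambda$ is $|A|/|\Lambda|$.

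**Lemma 2 (Stars).** *For $A,A'\subseteq\Lambda$, let $e$ be the probability that a uniform pair of type 1 lies in $A\times A'$. Let $h$ be the probability that the first set of a random star meets $A$ and its second set meets $A'$. Then $h\ge e$. If $A$ or $A'$ has density below $0.9$, then $h\ge\frac{38}{37}e$.*

*Proof.* Remove from each set the labels that have no type 1 partner in the other. This changes neither $e$ nor $h$. If $\rho,\rho'$ are the remaining densities, then $h=(\rho+\rho')/2$.

The transition matrix from $\sigma$ to a uniform element of $\Gamma(\sigma)$ is a tensor power of a symmetric matrix with eigenvalues $1,-\frac12,-\frac12$. Its norm on functions of mean zero is therefore $\frac12$. Hence
$$e\le\rho\rho'+\tfrac12\sqrt{\rho(1-\rho)\rho'(1-\rho')}\le\rho\rho'+\frac{\rho-\rho^2+\rho'-\rho'^2}{4}\le\frac{\rho+\rho'}4+\frac{\rho\rho'}2 .$$
Always $\rho\rho'\le\frac12(\rho+\rho')$, which gives $e\le h$. If one density is at most $0.9$, then $\rho\rho'\le\frac9{19}(\rho+\rho')$, which gives $e\le\frac{37}{38}h$. ∎

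**Lemma 3 (Moving the fault).** *Every deterministic protocol that finds a faulty block for all pairs of descriptions has cost at least $\lfloor L/3500\rfloor$.*

*Proof.* The *coordinates* of a description are its $L$ labels and its $L$ level vectors. A *commitment* on a coordinate specifies a set of values allowed to Alice and a set allowed to Bob. Uncommitted coordinates are *live*. A *$g$-fibre* of a set of assignments is the set of values of label $g$ that occur with a fixed value of all other coordinates.

Recall that the inputs reaching a node of the protocol form a rectangle. An assignment to Alice's live coordinates is *extendable* if some allowed values of her committed coordinates complete it to a description on her side of the current rectangle. The same term is used for Bob.

**Positions.** A position consists of a protocol node, an *active* block $g\le L$, a number $j\ge0$, commitments on labels $1,\dots,g-1$ and on levels $1,\dots,j$, and sets $X,Y$ of extendable assignments for Alice and Bob. Two properties are required.

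- **(P1)** Any two descriptions that respect the commitments satisfy the following, when only digits of levels $i\le j$ are examined. First, $|a_i|=|b_i|$. Second, the digits agree in all blocks after $g$. Third, each block before $g$ satisfies (i), or satisfies (ii) with $\ell\le j$.
- **(P2)** All nonempty $g$-fibres of $X$ and $Y$ have density at least $0.9$.

Draw a random pair of assignments, independently over the live coordinates, as follows:

- at each level, both players receive the same uniform vector;
- for label $g$, they receive independent uniform labels;
- for each later label, they receive a uniform pair of type 1.

The *mass* $\mu(X,Y)$ is the probability that this pair lies in $X\times Y$. Mass is defined in the same way for sets on fewer coordinates.

If a position has positive mass, then by (P1) its node is reached by a pair of descriptions in which no block other than $g$ is faulty.

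Start at the root with $g=1$, $j=0$ and all assignments, so that the mass is $1$. A *round* produces a new position in four steps.

**Step 1: follow one bit.** Suppose that Alice speaks; the other case is symmetric. Assign each element of $X$ to a child node at which it is extendable. In each $g$-fibre, keep only a largest one of the two resulting parts. Since label $g$ is uniform and independent of everything else, at least half of the mass remains. Move to a child that receives at least half of the remaining mass, and keep only its elements. If the node is a leaf, do nothing in this step.

At least $1/4$ of the mass is retained. The nonempty $g$-fibres of $X$ and $Y$ now have densities at least $\theta_X$ and $\theta_Y$, where $\{\theta_X,\theta_Y\}=\{0.45,\,0.9\}$.

**Step 2: find the next active block.** Examine $t=g+1,g+2,\dots$ in turn. Write $\mu=\mu(X,Y)$. Let $X^*\subseteq X$ and $Y^*\subseteq Y$ consist of the elements whose $t$-fibres have density at least $0.9$.

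*Case A: $\mu(X^*,Y^*)\le0.95\mu$.* Fix all live coordinates of both players except label $t$, apply Lemma 2 to the two $t$-fibres, and average. The stronger bound of that lemma applies to at least $0.05\mu$ of the mass. So some star meets both fibres with probability at least
$$\Big(1+\frac{0.05}{37}\Big)\mu=\frac{741}{740}\mu .$$
Commit label $t$ to this star and *project*: keep the elements whose value at that coordinate is allowed, and then delete the coordinate. The mass grows by a factor of at least $741/740$. Each new $g$-fibre is a union of old ones, so the bounds $\theta_X,\theta_Y$ persist. Call block $t$ *skipped*, and continue with $t+1$.

*Case B: $\mu(X^*,Y^*)>0.95\mu$.* Stop at this $t$. Let $\bar X$ consist of the assignments to the live coordinates other than labels $g$ and $t$ that have the following property:

> $(*)$ At least a fraction $0.9\,\theta_X$ of the labels $\sigma_g$ are *good*, meaning that at least a fraction $0.9$ of the labels $\sigma_t$ then give an extendable assignment.

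Define $\bar Y$ likewise, with $\theta_Y$. We claim that $\mu(\bar X,\bar Y)\ge\mu/2$.

Draw all live coordinates except label $g$. Let $z$ be the product of the densities of the resulting $g$-fibres of $X$ and $Y$. Define $z^*\le z$ in the same way from $X^*$ and $Y^*$. Then $\mathbb Ez=\mu$ and $\mathbb E(z-z^*)<0.05\mu$. So the outcomes with $z^*<0.9z$ contribute at most $\mu/2$ to $\mathbb Ez$. As $z\le1$, the event $z^*\ge0.9z>0$ has probability at least $\mu/2$.

On this event, the $g$-fibres of $X^*$ and $Y^*$ have densities at least $0.9\theta_X$ and $0.9\theta_Y$, and all their labels are good. Deleting label $t$ therefore gives a pair in $\bar X\times\bar Y$. This proves the claim.

**Step 3: transfer one digit.** Examine $i=j+1,j+2,\dots$ in turn, and now write $\mu=\mu(\bar X,\bar Y)$. Partition $\{0,1\}^L$ into orbits under the exchange of entries $g$ and $t$. There are $2^{L-1}$ singletons and $2^{L-2}$ pairs.

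Draw all coordinates of $\bar X,\bar Y$ other than level $i$. Let $F$ be the set of vectors which, given to both players at level $i$, produce a pair in $\bar X\times\bar Y$. Then
$$2^L\mu=\mathbb E|F|=\sum_O\Pr[F\cap O\ne\emptyset]+\sum_{|O|=2}\Pr[O\subseteq F].\tag{2}$$

Suppose that some orbit $O$ has $\Pr[F\cap O\neq\emptyset]\ge\frac76\mu$. Commit level $i$ by allowing $O$ to both players, and project $\bar X$ and $\bar Y$. The mass grows by a factor of at least $7/6$. Call level $i$ *skipped*, and continue with $i+1$.

Otherwise the first sum in (2) is at most $\frac34\cdot\frac76\cdot2^L\mu=\frac78\,2^L\mu$. Hence some two-element orbit has $\Pr[O\subseteq F]\ge\mu/2$. Allow Alice only its member whose entry $g$ is $1$, and allow Bob only its other member. Project, put $\ell=i$, and stop. At least half of the mass is retained.

All these projections preserve $(*)$, because the deleted value is allowed by the new commitment.

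**Step 4: close the old block.** Fix a pair in $\bar X\times\bar Y$. A uniform pair $(\sigma_g,\tau_g)$ of type $\ell$ has uniform marginals. So both labels are good with probability at least
$$0.9(\theta_X+\theta_Y)-1>0.2 .$$
By averaging, one pair of type $\ell$ is good for both players on at least a fraction $0.2$ of the mass. Commit label $g$ to this pair.

To form the new $X$, take each element of $\bar X$ for which $\sigma_g$ is good, and attach every label $\sigma_t$ that makes it extendable. Form $Y$ in the same way. Make $t$ the active block and put $j=\ell$. Property (P2) holds, and attaching the two independent labels retains at least a fraction $0.81$ of the mass.

Property (P1) also holds. At each newly committed level, the two vectors have equally many ones and differ only in the old and new active blocks. The old active block satisfies (ii), and the skipped blocks satisfy (i). Earlier blocks have only received further equal digits. This completes the round.

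**Counting the rounds.** Apart from the gains at skipped blocks and levels, a round multiplies the mass by at least
$$\tfrac14\cdot\tfrac12\cdot\tfrac12\cdot0.2\cdot0.81>\tfrac1{100}.$$
Let $r=\lfloor L/3500\rfloor$, and assume $r\ge1$. Suppose that $s$ blocks and $s'$ levels have been skipped at some moment during the first $r$ rounds. Since mass never exceeds $1$,
$$100^{-r}(741/740)^s(7/6)^{s'}\le1 .$$
Thus $s\le3413r$ and $s'\le30r$. Running out of blocks would require $L\le r+s$, and running out of levels would require $L\le r+s'$. Neither is possible, so $r$ rounds can be completed with positive mass.

If the cost were below $r$, the positions after $r-1$ and after $r$ rounds would lie at the same leaf. The answer at that leaf would have to equal the active block of each position. These blocks are different, which is a contradiction. ∎

**Proof of Theorem 1 (Lower bound for shifting patterns).** By Lemmas 1 and 3, the pattern game of $\mathcal M_L$ has cost $\Omega(L)$. By [7, 15], every formula has size $2^{\Omega(L)}$.

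For general parameters, take $L=\lfloor\min\{(B-2)/2,\sqrt{\nu/37}\}\rfloor$. Pad $\mathcal M_L$ with zero rows and columns that neither player selects. ∎

**Proof of Theorem 2 (Lower bound for scaling patterns).** Put $C=W^2/\eta$. Since $C>5W+2$, all entries of $\mathcal M'_L$ are positive. By Lemma 3, it suffices to show that the same biclusters are valid inputs of the game for scaling patterns.

For Bob, take $\pi,\beta$ from Lemma 1. The product $(C+\beta_i)(1+\pi_j/C)$ differs from $C+\beta_i+\pi_j$ by at most $W^2/C=\eta$. So his bicluster is a $(2W+\eta)$-noisy scaling pattern.

Suppose that Alice's bicluster is one too, and consider the fitted products in the column of one of her arcs, of weight $w$. The value at the tail is at least $C-\eta$. The value at the head is at most $C+w+\eta$ and at least $C-5W-2>0$.

Her arcs form a simple cycle, so the product of all tail values equals the product of all head values. The cycle has weight $-1$, so the inequality of arithmetic and geometric means gives
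$$C-\eta\le C+\eta-\frac1{K+1}=C-3\eta,$$
which is a contradiction. ∎

### Proofs of Theorems for Matching Encodings

Part (b) of the next lemma adapts the carry technique of Beimel and Weinreb [2].

**Lemma 4 (Locating a smaller summand).** *Alice holds integers $x_1,\dots,x_t$ and Bob holds integers $y_1,\dots,y_t$, all of absolute value at most an integer $Z\ge1$. Both know an integer $T$ with $\sum x_p<T\le\sum y_p$.*

*(a) They can find $p$ with $x_p<y_p$ using $O(\log(2tZ))$ bits.*

*(b) If, for each $p$, both $x_p$ and $y_p$ belong to a commonly known set $V_p\subseteq[-Z,Z]$ of at most $Q$ integers, then $O(\log(2tQ)\log\log(4tZ))$ bits suffice.*

*Proof.* (a) Write each number $z$ in unary, as the truth values of $z\ge k$ for $-Z<k\le Z$. Having sum at least $T$ is an unweighted threshold function of these $2tZ$ bits. By [12] and [7], the players find within the stated cost a bit that is $0$ for Alice and $1$ for Bob. This bit identifies $p$.

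(b) Translate each $V_p$ so that its minimum is $0$, and adjust $T$. Put $H=\lceil\log(2tZ+1)\rceil$. Then $0<T<2^H$; let $T_j$ be the binary digits of $T$.

For $z\in V_p$, consider the gaps between consecutive elements of $V_p\cap[0,z]$. Let $c_{p,j}(z)$ count the gaps whose binary digit $j$ is $1$. This count is nondecreasing in $z$ and at most $Q$, and $z=\sum_{j<H}2^jc_{p,j}(z)$.

Alice computes $c_j=\sum_pc_{p,j}(x_p)$ and the carries
$$E_0=0,\qquad E_{j+1}=\lfloor(E_j+c_j-T_j)/2\rfloor .$$
Bob computes $c'_j$ and $E'_j$ from his numbers in the same way. All carries lie in $[-1,tQ]$. Moreover, $E_0=E'_0$ and
$$E_H=\Big\lfloor\frac{\sum x_p-T}{2^H}\Big\rfloor<0\le E'_H .$$

Binary search, with $O(\log H)$ exchanges of carries, finds $j$ with $E_j\ge E'_j$ and $E_{j+1}<E'_{j+1}$. This forces $c_j<c'_j$. Bob announces $c'_j$, and part (a) finds $p$ with $c_{p,j}(x_p)<c_{p,j}(y_p)$. By monotonicity, $x_p<y_p$. ∎

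Both remaining proofs give a protocol for the pattern game, since a protocol of cost $c$ yields a formula of size at most $2^c$ [7]. They use the digraph of Sec. 3, in which Alice fixes a negative simple cycle in her bicluster. This cycle has at most $2\nu$ arcs.

Whenever Alice names a vertex that Bob lacks, he announces it and the game ends. If he has no rows or no columns, the game is solved with $O(\log N)$ bits. Otherwise, let $D_h(u,u')$ be the least weight of a walk with exactly $h\ge1$ arcs from $u$ to $u'$ inside his bicluster. It is finite whenever he has both ends and $h$ has the appropriate parity. By the cycle criterion, $D_h(u,u)\ge0$.

**Proof of Theorem 3 (Encoding of integer matrices).** The players maintain a segment of Alice's cycle, with known ends $u,u'$ and a known number $h$ of arcs. They also know an integer $T\le D_h(u,u')$ that exceeds the weight of the segment. Initially Alice names one vertex and the length of her cycle, the segment is the whole cycle, and $T=0$.

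Put $t=2+\lfloor B/\log N\rfloor$. In one stage, Alice cuts the segment into at most $t$ pieces of at most $\lceil h/t\rceil$ arcs each, and names the cut vertices. Let $x_p$ be the weight of piece $p$. Let $y_p$ be Bob's least weight for the same ends and number of arcs. Concatenating his walks shows that $\sum x_p<T\le\sum y_p$.

Lemma 4(a) finds a piece with $x_p<y_p$. This piece becomes the segment, and Bob announces $y_p$ as the new $T$. A stage costs $O(t\log N+B)=O(B+\log N)$ bits.

A piece with a single arc has $x_p=y_p$, so it is never selected. The game therefore ends within $\lceil\log(2\nu)/\log t\rceil$ stages, which gives the stated bound. ∎

**Proof of Theorem 4 (Encoding of real matrices).** If $\nu<\log N$, Alice sends her whole cycle, which is within the bound. So assume that $\nu\ge\log N$.

First replace the $k=2nm$ arc weights by integers. Require every originally negative simple cycle to have weight at most $-1$, and every other simple cycle to have weight at least $0$. This linear system is feasible, by scaling the original weights. Its coefficients and right sides lie in $\{0,\pm1\}$.

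By Cramer's rule, applied to the equations of a minimal face, the system has a rational solution with a common denominator and numerators of absolute value at most $k!$. Multiplying by the positive denominator preserves the inequalities. So the players may use integer weights of absolute value at most $k!$ without changing the game.

Put $s=\lceil\sqrt{\nu/\log N}\rceil$. Alice cuts her cycle into $t=O(\sqrt{\nu\log N})$ pieces of at most $s$ arcs, and names their ends and lengths. Define $x_p,y_p$ as in the previous proof, so that $\sum x_p<0\le\sum y_p$.

Let $V_p$ be the set of weights of all walks in the full digraph with the ends and length of piece $p$. It contains $x_p$ and $y_p$, and $|V_p|\le N^s$. Lemma 4(b), with $Z=s\cdot k!$, finds $p$ with $x_p<y_p$ using $O(s\log^2N)$ bits.

Alice then sends this piece. It is lighter than each of Bob's walks with the same ends and length, so it contains a vertex that he lacks. The total cost is
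$$O(t\log N+s\log^2N)=O\big(\sqrt\nu\,\log^{3/2}N\big).\qquad∎$$
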